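# Consistency and Adaptive Rates for Nonparametric Copula Models with Mixed and Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-based Bayesian copula models impute mixed data without a model for any marginal distribution. Their justification under missingness-at-random has rested on Doob's theorem, which leaves an unspecified set of exceptions and gives no rate. We prove that the extended rank likelihood, combined with the margin adjustment of Feldman and Kowal (2022), is strongly consistent for every prior and every distribution in its Kullback–Leibler support, up to what the observed data identify. For Gaussian mixture copulas we also prove contraction rates, provided the probability of a complete case is bounded below. A Dirichlet process mixture attains $n^{-\beta/(2\beta+p)}$, up to logarithms, for every latent smoothness $\beta>0$. For continuous margins and $\beta\ge1$, this is the minimax rate for the copula density. Finite mixtures attain $n^{-1/2}$ up to logarithms. The margins are arbitrary, and the missingness mechanism may be non-monotone and merely measurable.

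## 1 Introduction

Surveys and health records combine continuous, count, and ordinal variables, and many of their entries are missing. Imputation calls for a joint model, but modeling every margin is laborious. The extended rank likelihood (RL; Hoff, 2007) avoids this task by conditioning a latent continuous model on the orderings of the observed values.

Under missingness-at-random (MAR; Rubin, 1976), the observed values of a variable are not a sample from its margin. Feldman and Kowal (2022) therefore introduced the *margin adjustment*, which recovers each margin from the latent data. Their main result (Theorem 3 and Corollary 1) states posterior consistency for a Gaussian copula, and pointwise for its margins, at almost every true correlation matrix. As in Murray et al. (2013), the argument uses Doob's theorem. The journal version (Feldman and Kowal, 2024) also studies consistency for Gaussian mixture copulas.

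Doob's theorem has two limitations here. First, a nonparametric mixture is meant to approximate copulas outside the mixture family, and these all lie in a prior null set. Second, it gives no rate. The usual remedies (Schwartz, 1965; Ghosal et al., 2000) require a likelihood, and the RL is not the sampling probability of the ranks when there are ties or when missingness depends on the data.

Other work addresses parts of this problem. Feldman and Gu (2026) use Doob's theorem for continuous margins. With ties, they assume that the normalized log RL converges uniformly, on a compact parameter space, to a contrast maximized only at the truth. Hoff et al. (2014) and Hoff and Basu (2026) study efficiency in Gaussian copula and regression models, and Liu (2026) proves consistency for copula mixtures with continuous, plugged-in margins. These results concern complete data. Chérief-Abdellatif and Näf (2026) obtain near-minimax rates under non-monotone MAR, using a full likelihood for the density of the data, margins included. Canale and Dunson (2015) treat mixed data with a fixed transformation of the latent variables.

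We analyze the RL and the margin adjustment directly, with arbitrary margins and no smoothness of the missingness mechanism. We establish:

1. strong consistency for any copula prior, at every distribution in its Kullback–Leibler (KL) support, including uniform consistency of the margins and the imputed data when complete cases have positive probability;
2. a contraction theorem for Gaussian mixture copulas, under the usual prior mass and entropy conditions and one moment condition;
3. adaptive near-minimax rates for a Dirichlet process mixture, and near-parametric rates for finite mixtures.

Section 2 defines the model. Sections 3 and 4 give the results on consistency and rates, and Section 5 concludes. All proofs are in the supplement.

## 2 Rank-Based Copula Models with Missing Data

### 2.1 Data and Missingness

Fix $p\ge2$. Let $(Y_i,S_i)$ be i.i.d., where $Y_i$ has law $P_0$ and CDF $F_0$ on $\mathbb R^p$, and $S_i\subseteq[p]=\{1,\dots,p\}$ lists the observed coordinates. MAR means that
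$$\Pr(S_i=s\mid Y_i=y)=\pi_s(y_s),\qquad \sum_s\pi_s(y_s)=1\quad\text{for all }y,\tag{1}$$
for unknown Borel functions $\pi_s\ge0$. We also write $\pi_s(y)$ for $\pi_s(y_s)$. Let $O_j=\{i\le n:j\in S_i\}$ and $N_j=|O_j|$.

A *link* is a map $h(z)=(h_1(z_1),\dots,h_p(z_p))$ with non-decreasing coordinates. The law of $h(Z)$ for $Z\sim Q$ is written $Q^h$.

### 2.2 The Rank Posterior and the Margin Adjustment

The latent model draws $\theta\sim\Pi$ and then $Z_1,\dots,Z_n$ i.i.d. from $Q_\theta$, which has continuous marginal CDFs $\psi_j$ and copula $\mathbb C_\theta$. Let $\mathbb M$ denote this joint law and its expectation. The RL posterior is $\Pi_n=\mathbb M(\,\cdot\mid Z\in\mathcal D)$, where
$$\mathcal D=\{z:\ z_{ij}<z_{kj}\text{ whenever }i,k\in O_j\text{ and }Y_{ij}<Y_{kj}\}.$$
The margin adjustment is
$$\tilde F_j(x)=\psi_j\{Z_j^n(x)\},\qquad Z_j^n(x)=\max\{Z_{ij}:i\in O_j,\ Y_{ij}\le x\}.\tag{2}$$
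We set $\max\emptyset=-\infty$. This differs from the original definition only below the smallest observation, where the change is needed if a margin has an atom at its lower endpoint.

Imputation uses $\tilde h_j(z)=\min\{Y_{ij}:i\in O_j,\ Z_{ij}\ge z\}$, with $\min\emptyset=\infty$. Since $\tilde h_j(z)\le x$ exactly when $z\le Z_j^n(x)$, the fitted law $\tilde P=Q_\theta^{\tilde h}$ has CDF $\tilde F=\mathbb C_\theta(\tilde F_1,\dots,\tilde F_p)$. On $\mathcal D$, the completed rows $\tilde h(Z_i)$ reproduce all observed entries. Their empirical CDF is denoted $\hat F$. Supremum norms are taken over $(-\infty,\infty]^p$, so they control the margins too.

## 3 Strong Posterior Consistency for Arbitrary Priors

The only condition on the prior is the following:
$$\text{for each }\epsilon>0\text{ there is a link }h\text{ with }\Pi\{\mathrm{KL}(P_0\|Q_\theta^h)<\epsilon\}>0.\tag{3}$$

**Theorem 1.** *Assume (1) and (3), and let $\eta>0$. Almost surely, the posterior probability of each of the following events tends to zero exponentially fast:*

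*(i) for some pattern $s$ and rectangle $A\subseteq\mathbb R^s$, $\ \tilde P(y_s\in A)<P_0\{y_s\in A,\ \pi_s(y_s)>0\}-\eta$;*

*(ii) $\|\hat F-\tilde F\|_\infty>\eta$;*

*(iii) $\|\tilde F-F_0\|_\infty>\eta$, provided that $\pi_{[p]}>0$ holds $P_0$-almost surely.*

Some identification condition is unavoidable, since MAR allows two variables never to be observed together. Part (i) describes what is learned in general. Extend $\pi_s$ to infinite arguments by reading $\pm\infty$ as $0$. Let $\mathcal I$ be the set of laws on $[-\infty,\infty]^p$ that, under $\pi$, give the same distribution of the observed data as $P_0$.

**Corollary 1.** *Assume (1) and (3). Let $\mathcal C$ be a uniformly closed set of copulas with prior probability one, and let $\mathcal C_0$ consist of its members that are a copula of some law in $\mathcal I$. Almost surely, the posterior of $\tilde P$ concentrates on every weak neighborhood of $\mathcal I$, and that of $\mathbb C_\theta$ on every neighborhood of $\mathcal C_0$.*

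For Gaussian copulas, (3) holds at every positive definite correlation matrix in the support of the prior, with $h_j=F_{0j}^{-1}\circ\Phi$. Thus the posterior is consistent at *every* such matrix that is identified, in the sense that $\mathcal C_0$ is a singleton.

Next consider the Gaussian mixture copula (GMC) of Feldman and Kowal (2022),
$$Q_\theta=\sum_{l=1}^Hw_l\,N_p(\Lambda\mu_l,\ \Lambda\Delta_l\Lambda'+\Sigma),\qquad\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2).\tag{4}$$
Their prior has stick-breaking weights, normal-inverse Wishart $(\mu_l,\Delta_l)$, gamma $\sigma_j^{-2}$, and a Gaussian scale mixture for the $p\times k$ matrix $\Lambda$.

**Corollary 2.** *This prior satisfies (3) whenever $P_0$ has a copula of the form (4) with the fitted values of $k$ and $H<\infty$. With $k=p$ and $H=\infty$, it satisfies (3) whenever $\mathrm{KL}(P_0\|P_{01}\otimes\cdots\otimes P_{0p})<\infty$.*

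Hence, when $\pi_{[p]}>0$, the untruncated GMC consistently estimates and imputes every distribution with finite mutual information.

## 4 Contraction Rates for Gaussian Mixture Copulas

### 4.1 A General Theorem

Dividing the $j$th latent column by $\sigma_j$ changes neither the ranks, the copula, nor (2). Model (4) is therefore a special case of
$$Z_i=\xi_i+\zeta_i,\qquad\xi_i\sim G_\theta,\quad\zeta_i\sim N_p(0,I)\ \text{ independently}.\tag{5}$$
We measure the signal-to-noise ratio by a function $R(\theta)\ge1$ with $\int\exp(|\xi|_\infty^2/R^2)\,dG_\theta\le e$.

With discrete margins the copula is only partly identified, so we use the loss
$$d(\theta)=\inf_h\|Q_\theta^h-P_0\|_{TV}.$$
This is the distance from $P_0$ to the distributions with copula $\mathbb C_\theta$. Write $\ell=\log n$.

**Theorem 2.** *Assume (1) and (5), with $\pi_{[p]}\ge\rho>0$ everywhere. Let $a_n\ge\ell^{16}$ and $\epsilon_n\to0$ satisfy $n\epsilon_n^2\ge a_n\ell^3$. Suppose that, for large $n$:*

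*(A) $\int e^{cR^2}d\Pi<\infty$ for some $c>0$;*

*(B) $\Pi\{\mathrm{KL}(P_0\|Q_\theta^{h_n})\le a_n/n\}\ge e^{-a_n}$ for some link $h_n$;*

*(C) there is a set $\Theta_n$ with $\Pi(\Theta_n^c)\le e^{-a_n\ell^3}$ such that $\{Q_\theta:\theta\in\Theta_n\}$ is covered by $e^{n\epsilon_n^2}$ total variation balls of radius $\epsilon_n$.*

*Then, for some constant $M$,*
$$\Pi_n\{d(\theta)+\|\tilde F-F_0\|_\infty>M\epsilon_n\}\to0\quad\text{in probability}.$$

Conditions (B) and (C) are those one would check if the latent data were observed. Unknown margins, ties, and missingness thus cost only logarithmic factors in the resulting bound.

### 4.2 Finite Mixtures

**Corollary 3.** *Assume (1) with $\pi_{[p]}\ge\rho>0$. Fix $k$ and $H<\infty$, and suppose $P_0$ has a copula of the form (4) with positive weights and positive definite $\Delta_l$. Restrict the GMC prior for $(\Lambda,\mu_l,\Delta_l)_{l\le H}$ to a bounded open set containing the true value. Then the conclusion of Theorem 2 holds with $\epsilon_n=n^{-1/2}\ell^{10}$.*

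The mixture parameters need not be identified, and $H$ may be larger than necessary.

### 4.3 Adaptation to Smoothness

Now use the location mixture
$$Q_\theta=G*N_p(0,\Sigma),\qquad G\sim\mathrm{DP}(\alpha\,\mathrm{Unif}[-1,1]^p),\qquad\sigma_j^{-2}\text{ i.i.d. gamma}.\tag{6}$$
The bounded base measure is harmless because copulas are scale invariant. Suppose $P_0=Q_0^{h_0}$, where $h_0$ is any link and $Q_0$ has a positive density $f_0$ such that, for some $c,C>0$,
$$f_0(z)\le Ce^{-c|z|^c},\qquad\|\log f_0\|_{C^\beta([-T,T]^p)}\le CT^C\quad\text{for all }T\ge1.\tag{7}$$
Here $C^\beta$ denotes the Hölder norm.

**Theorem 3.** *Assume (1) with $\pi_{[p]}\ge\rho>0$, the prior (6), and (7) for some $\beta>0$. Then the conclusion of Theorem 2 holds with $\epsilon_n=n^{-\beta/(2\beta+p)}\ell^{K}$ for some $K$. If the margins are continuous and $\beta\ge1$, then for $K$ large enough the copula densities also satisfy*
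$$\Pi_n(\|c_\theta-c_0\|_1>\epsilon_n)\to0\quad\text{in probability}.$$
*Even with complete data, the minimax $L_1$ risk for $c_0$ over the class (7), with $c\le1$ and $C$ large, is at least of order $n^{-\beta/(2\beta+p)}$.*

The prior does not depend on $\beta$, the margins, or the missingness mechanism.

## 5 Conclusion

The RL with the margin adjustment is consistent under Schwartz's condition alone, up to identification. For Gaussian mixtures it also attains nearly the rates available from fully observed latent data.

Several questions remain. Condition (A) is why Corollary 3 truncates the prior, although Corollary 2 needs no truncation. We have not optimized the logarithms, and we do not claim that the rate in Theorem 3 is optimal for CDFs. Unordered categorical variables and the coverage of credible sets are not treated.

# Supplement

## A Proofs

Constants $C$ may change between occurrences, and $n$ is taken large.

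### A.1 Proof of Theorem 1

A *grid* partitions each axis into finitely many intervals, with singletons allowed. A *step mechanism* satisfies (1), is positive, and is constant on the cells of a grid.

**Lemma 1.** *For each $\epsilon>0$ there is a step mechanism $\bar\pi$ with $E\log\{\pi_S(Y)/\bar\pi_S(Y)\}<\epsilon$.*

*Proof.* Fix $\delta,\delta'\in(0,1)$. By Lusin's theorem there are compact $K_s\subseteq\mathbb R^s$ on which $\pi_s$ is continuous, with $P_0(y_s\notin K_s)<\delta'$. The functions $u_s=\pi_s1_{K_s}$ are upper semicontinuous, and $\sum_su_s\le1$.

Choose $T$ with $K_s\subseteq(-T,T)^s$ for all $s$. Split each axis into two half-lines and subintervals of $[-T,T]$ of length at most $1/l$. Let $u_s^l$ be the cellwise supremum of $u_s$. Maximizers of $\sum_su_s^l$ can be chosen in $[-T-1,T+1]^p$. Passing to convergent subsequences and using upper semicontinuity gives $\limsup_l\max\sum_su_s^l\le1$.

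Fix $l$ for which this maximum is at most $1+\delta$. Set $\bar\pi_s=(u_s^l+2^{-p}\delta)/(1+2\delta)$, and add the remaining mass to $\bar\pi_{[p]}$. The expected log ratio is at most $2\delta+2^p\delta'\log(2^p/\delta)$. Take $\delta$ and then $\delta'$ small. ∎

**Step 1: Reductions.** The complement of an orthant is a disjoint union of at most $p$ rectangles, so (i) implies (iii).

There is a finite family of bounded rectangles that approximates every rectangle from inside to within $P_0$-measure $\eta/2$. To construct it, split each axis into singletons and open intervals of small marginal probability. After renaming $\eta$, it suffices for (i) to treat
$$B_1=\{\tilde P(y_s\in A)<p_A-\eta\},\qquad p_A=P_0(y_s\in A,\ \pi_s>0),$$
for one $s$ and one bounded $A$.

The values $\hat F(y)$ and $\tilde F(y)$ are the empirical and model probabilities of the same latent orthant. So (ii) is contained in the event $B_2$ that the empirical CDF of the $Z_i$ differs somewhere from that of $Q_\theta$ by more than $\eta$. Kiefer's (1961) inequality gives $\mathbb M(B_2)\le C_pe^{-n\eta^2}$. Let $B=B_1\cup B_2$.

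Choose $\rho\in(0,1)$ with $P_0(0<\pi_s<\rho)\le\eta/2$. Put $\gamma=\rho\eta/8$ and $\epsilon=\gamma^2/8$. Take $\bar\pi$ from Lemma 1, and refine its grid so that $A$ is a union of cells and each axis has $m$ intervals. Attach $+\infty$ to the last interval.

Let $W$ record the patterns, the grid intervals of the observed entries, and the weak order of the observed entries in each column. It takes finitely many values $w$, with true probabilities $p_0(w)$. It determines $\mathcal D=\mathcal D(w)$ and $\bar\pi(w)=\prod_i\bar\pi_{S_i}(Y_i)$.

**Step 2: The denominator.** Take $h$ from (3). Let $r_\theta=(dQ_\theta^h/dP_0)(Y)\,\bar\pi_S(Y)/\pi_S(Y)$, using the absolutely continuous part, and let $R_n=\int\prod_ir_\theta(Y_i,S_i)\,d\Pi$.

On the set in (3), $E\log r_\theta>-2\epsilon$ and $E\log_+r_\theta\le1$. Jensen's inequality for the prior conditioned on this set, followed by the strong law, gives $R_n\ge e^{-3n\epsilon}$ eventually.

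Data of the form $h(Z)$ always satisfy $Z\in\mathcal D$, so $E(R_n;W=w)\le\bar\pi(w)\mathbb M\{\mathcal D(w)\}$. Summing over $w$ yields
$$\Pr\big[R_n\ge e^{-3n\epsilon},\ \bar\pi(W)\mathbb M\{\mathcal D(W)\}<e^{-4n\epsilon}p_0(W)\big]\le e^{-n\epsilon}.$$
By the Borel–Cantelli lemma, almost surely for large $n$,
$$\bar\pi(W)\,\mathbb M\{\mathcal D(W)\}\ge e^{-4n\epsilon}p_0(W).\tag{8}$$

**Step 3: Typical data.** Define
$$\varphi_i=1\{S_i=s,\ Y_{i,s}\in A\}\min\{1,\rho/\bar\pi_s(Y_i)\},$$
which is a function of $W$. Pinsker's inequality gives $E|\pi_s-\bar\pi_s|\le\sqrt{2\epsilon}$. Hence
$$E\varphi_i\ge E\{1_A\min(\pi_s,\rho)\}-2\sqrt{2\epsilon}\ge\rho p_A-5\gamma.$$

Choose $\delta>0$ with $\{\sum_{l\le2\delta n}\binom nl\}^p\le e^{n\epsilon}$. Let $\mathcal W_n$ contain those $w$ for which $n^{-1}\sum_i\varphi_i\ge\rho p_A-6\gamma$ and each column has at most $\delta n$ tie blocks of size two or more.

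Almost surely, ties occur only at atoms. The number of distinct atoms observed is $o(n)$, since finitely many atoms carry all but an arbitrarily small part of the atomic mass. Thus $W\in\mathcal W_n$ eventually.

**Step 4: The numerator.** We sum over the rows that define the latent thresholds, a device used for a binary response by Hoff and Basu (2026).

For $l<m$, let $\iota_{jl}$ be the row with the largest $Z_{ij}$ among observed entries in the first $l$ intervals of column $j$. If there is none, set $\iota_{jl}=0$ and $Z_{0j}=-\infty$. Then $\tilde h_j(z)$ lies in interval number
$$k_j^\iota(z)=1+\#\{l<m:Z_{\iota_{jl},j}<z\}.$$
On $\mathcal D$, this formula also gives the interval of each observed entry. In particular, $B_1$ depends only on $\theta$, $\iota$, and the rows listed in $\iota$.

Given $Z$, a value $w$ with $Z\in\mathcal D(w)$ is determined by $\iota$, the patterns, and the tie blocks. The blocks are consecutive in the order of $Z$, so those of size two or more are determined by their endpoints. This leaves at most $e^{n\epsilon}$ choices of blocks for $w\in\mathcal W_n$.

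For a fixed array $\iota$, let $\mathbb M_\iota$ extend $\mathbb M$ by drawing each $S_i$ from $\bar\pi$ at the cell $k^\iota(Z_i)$. Evaluating $\varphi_i$ at that cell, we obtain
$$\sum_{w\in\mathcal W_n}\bar\pi(w)\mathbb M\{B\cap\mathcal D(w)\}\le e^{n\epsilon}\sum_\iota\mathbb M_\iota\Big(B,\ n^{-1}\sum_i\varphi_i\ge\rho p_A-6\gamma\Big).\tag{9}$$

Condition on $\theta$ and the at most $pm$ rows listed in $\iota$. The remaining $\varphi_i$ are i.i.d. in $[0,1]$. On $B_1$ their mean is at most $\rho\tilde P(y_s\in A)\le\rho p_A-8\gamma$. By Hoeffding's inequality and the bound for $B_2$, each term on the right of (9) is at most $Ce^{-n\gamma^2}$. There are at most $(n+1)^{pm}$ terms, so (9) is at most $e^{-6n\epsilon}$.

Markov's inequality and the Borel–Cantelli lemma now give $\bar\pi(W)\mathbb M\{B\cap\mathcal D(W)\}\le e^{-5n\epsilon}p_0(W)$ eventually. Dividing by (8) gives $\Pi_n(B)\le e^{-n\epsilon}$. ∎

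### A.2 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The pairs $(\mathbb C,P)$ such that $\mathbb C\in\mathcal C$ is a copula of a law $P$ on $[-\infty,\infty]^p$ form a compact set. It therefore suffices to consider a limit $P$ of laws outside the event in Theorem 1(i), with $\eta\to0$, and show that $P\in\mathcal I$.

The portmanteau theorem gives $P_s(K)\ge P_0(y_s\in K,\pi_s>0)$ for finite unions $K$ of compact rectangles. This extends to compact sets by decreasing limits, and to Borel sets by regularity. Thus $\pi_sP_s\ge\pi_sP_{0,s}$ as measures. Both sides have total mass one after summing over $s$, so they are equal. ∎

*Proof of Corollary 2.* The log density of a finite nondegenerate Gaussian mixture is continuous in its parameters and locally uniformly $O(1+|z|^2)$. The first claim follows from dominated convergence and the full support of the prior, since links do not increase KL divergence.

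For the second claim, let $h_j=F_{0j}^{-1}\circ\Phi$, $r=dP_0/d\bigotimes_jP_{0j}$, and $f=(r\circ h)\phi$, where $\phi$ is the standard normal density. Then $h$ maps $f$ to $P_0$, the margins of $f$ are standard normal, and $\mathrm{KL}(f\|\phi)<\infty$.

Take finite Gaussian mixtures $f_l\to f$ almost everywhere. The reverse Fatou lemma, with upper bound $\log\{f/(\delta\phi)\}$, gives
$$\limsup_l\mathrm{KL}\{f\|(1-\delta)f_l+\delta\phi\}\le-\log(1-\delta).$$
Each approximating mixture has the form (4) with $\Lambda=I$ and small $\Sigma$. With positive prior probability, $\Lambda$, $\Sigma$, and the leading weights and components are arbitrarily close to its parameters. Bound the density of $Q_\theta$ below by these leading terms and apply dominated convergence again. ∎

### A.3 Two Lemmas for Theorem 2

Lemma 1 has no rate for a merely measurable mechanism, so Theorem 2 requires a different argument. We cut the latent axes into short bins. Within a bin, replacing the latent order statistics by independent ones will cost only a constant factor. The change of measure is the one behind Hoeffding's (1951) formula for rank probabilities. Han and Niles-Weed (2024) prove bounds in a similar spirit for permutation mixtures.

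For $\kappa\in(0,1]$, let $\mathcal H$ be the convex hull of the densities on $[0,1]$ proportional to $e^{at-bt^2/2}$, with $|a|\le\kappa$ and $0\le b\le\kappa$. Each $g\in\mathcal H$ satisfies
$$e^{-2}\le g\le e^2,\qquad|g'|\le2\kappa g,\qquad|g''|\le5\kappa g.$$
These functions are entire and uniformly bounded on the complex disc of radius two, so their $r$th Taylor coefficients are $O(2^{-r})$. Rounding the first $C\ell$ coefficients shows that $\mathcal H$ contains a $1/n$-net $\mathcal H_n$, in supremum norm, of size at most $e^{C\ell^2}$.

**Lemma 2.** *There are $\kappa$ and $C$, depending only on $p$, with the following property. Let $b_1,\dots,b_N,g\in\mathcal H$ satisfy $\|\sum_ib_i-Ng\|_\infty\le1$. Draw $V_i\sim b_i$ independently. Let $V'$ be an independent i.i.d. sample from $g$, rearranged to have the ranks of $V$. Then*
$$W=\sum_i\Big\{\log\frac{b_i}g(V_i')-\log\frac{b_i}g(V_i)\Big\}\quad\text{satisfies}\quad Ee^{2p|W|}\le C.$$

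*Proof.* We use the inequality of Rio (2009): for martingale differences $d_k$ and $q\ge2$,
$$\Big\|\sum_kd_k\Big\|_q^2\le(q-1)\sum_k\|d_k\|_q^2.\tag{10}$$
Call $X$ *small* if $\|X\|_q\le C(1+\kappa q)$ for all $q\ge2$, with $C$ absolute. For fixed $\lambda$, the exponential series then bounds $Ee^{\lambda|X|}$ by a constant once $\kappa$ is small enough. The $O(\cdot)$ terms below are deterministic, with absolute constants.

Apply the CDF of $g$ to $V$ and $V'$, obtaining $U$ and $U'$. Then $U_i$ has a density $q_i=e^{f_i}$ and a CDF $F_i$, where
$$|f_i'|,|f_i''|\le C\kappa,\qquad\sum_iq_i=N+O(1).$$
Also $W=\sum_i\{f_i(U_i')-f_i(U_i)\}$. Let $r_i$ be the rank of $U_i$ and $e_i=r_i/(N+1)$. Then
$$(N+1)(e_i-U_i)=\sum_{k\ne i}\{1(U_k<U_i)-F_k(U_i)\}+O(1).\tag{11}$$
Conditioning on $U_i$ and using (10) gives $\|e_i-U_i\|_{2q}\le C\sqrt{q/N}$. Hence $\|\sum_i(e_i-U_i)^2\|_q\le Cq$. The same calculation for a uniform sample bounds $\sum_i(U_i'-e_i)^2$. By Taylor's theorem, $W-W_1-W_2$ is small, where
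$$W_1=\sum_if_i'(U_i)(e_i-U_i),\qquad W_2=\sum_if_i'(U_i)(U_i'-e_i).$$

By (11), $(N+1)W_1=\sum_{i\ne k}H_{ik}(U_i,U_k)+O(N)$, with $H_{ik}(u,v)=f_i'(u)\{1(v<u)-F_k(u)\}$. This kernel is centered in $v$. Since $f_i'q_i=q_i'$, its mean in $u$ is
$$\bar H_{ik}(v)=Eq_i(U_k)-q_i(v),$$
and $\sum_{i:i\ne k}\bar H_{ik}=O(1)$. The kernels $H_{ik}-\bar H_{ik}$ are centered in both arguments and bounded by $C\kappa$. Apply (10) over the larger index, and then conditionally over the smaller one. Their sum has $L_q$ norm at most $C\kappa qN$, so $W_1$ is small.

Finally, $W_2=\sum_{r=1}^{N+1}(A_r-\bar A)D_r$. Here $A_r=\sum_{i:r_i\ge r}f_i'(U_i)$, $\bar A$ is their average, and the $D_r$ are uniform spacings independent of $U$. Write $D_r=E_r/\sum_kE_k$ with i.i.d. standard exponentials $E_r$. Then
$$W_2=E\Big\{\frac1{N+1}\sum_r(A_r-\bar A)(E_r-1)\ \Big|\ D,U\Big\}.$$
We have $|A_r|\le C\kappa N$, and $Ee^{t(E_r-1)}\le e^{t^2}$ for $|t|\le1/2$. For small $\kappa$, Jensen's inequality gives
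$$E(e^{\pm4pW_2}\mid U)\le\exp\Big\{16p^2\sum_rA_r^2/(N+1)^2\Big\}.$$
Given $U_i$, the variable $A_{r_i}$ is a sum of independent terms bounded by $C\kappa$, with mean
$$f_i'(U_i)+\sum_{k\ne i}\{q_k(1)-q_k(U_i)\}=O(1).$$
Thus $\|A_{r_i}\|_{2q}\le C(1+\kappa\sqrt{qN})$. Since $\sum_rA_r^2=\sum_iA_{r_i}^2$, the variable $\sum_rA_r^2/(N+1)^2$ is small. The Cauchy–Schwarz inequality completes the proof. ∎

Fix this $\kappa$. For each column $j$, split every unit cell $[c,c+1)$, $c\in\mathbb Z$, that contains some $Z_{ij}$ (observed or not) into
$$\big\lceil\kappa^{-1}\big(1+\max\{|\xi_{ij}-c|:Z_{ij}\in[c,c+1)\}\big)\big\rceil$$
equal *bins*. Let $m$ be the total number of bins in all columns. Let $\omega$ consist of $\theta$, all the $\xi_i$, and the bin of every $Z_{ij}$.

Given $\xi$, specifying the bins restricts $Z$ to a product set. Hence, given $\omega$, the $Z_{ij}$ are independent, and the density $b_{ij}$ of $Z_{ij}$ is that of $N(\xi_{ij},1)$ conditioned on its bin. After the bin is rescaled to $[0,1]$, this density belongs to $\mathcal H$. We use such rescaling without further comment.

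**Lemma 3.** *Under (A), for every $K>0$ there is $C_K$ with $\mathbb M e^{K\ell^2m}\le e^{C_K\ell^{16}}$.*

*Proof.* Call row $i$ extreme if $|\xi_i|_\infty>R\ell^3$ or $|\zeta_i|_\infty>\ell^3$. Given $\theta$, this has probability at most $Ce^{-\ell^6/2}$. A unit cell has at most $C(1+\max|\zeta_{ij}|)$ bins, where the maximum is over its entries. Separating cells according to whether the maximizing row is extreme gives
$$m\le CR\ell^6+C\sum_{i\text{ extreme}}(1+|\zeta_i|_\infty).$$
By the Cauchy–Schwarz inequality,
$$E\{e^{CK\ell^2(1+|\zeta_i|_\infty)};\ i\text{ extreme}\mid\theta\}\le e^{C_K\ell^4-\ell^6/4}\le1/n.$$
The rows are independent given $\theta$, so $\mathbb M(e^{K\ell^2m}\mid\theta)\le e^{1+CKR\ell^8}$. Now use $CKR\ell^8\le cR^2+C_K\ell^{16}$ and (A). ∎

### A.4 Proof of Theorem 2

Call a sequence *negligible* if it is $O(e^{-Ka_n\ell^2})$ for every $K$. This property is preserved by square roots and by multiplication by $e^{Ca_n\ell^2}$.

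Call $\omega$ *tame* if $\theta\in\Theta_n$, $m\le a_n$, and all bins lie in $[-n^2,n^2]$. The last condition holds when $R\le n/2$, all $|\xi_i|_\infty\le Rn$, and all $|\zeta_i|_\infty\le n$. It therefore fails with probability at most $Cne^{-cn^2}$. By Lemma 3, (C), and the Markov and Cauchy–Schwarz inequalities,
$$\mathbb M(e^{Cm\ell^2};\ \omega\text{ not tame})\text{ is negligible for every }C.\tag{12}$$
Tame values of $\omega$ produce at most $e^{Ca_n\ell}$ systems of bins. Let $B$ be the event in the statement of the theorem.

**Step 1: An auxiliary model.** For a link $h$, let $\mathbb A_h$ extend $\mathbb M$ by setting $Y_i=h(Z_i)$ and drawing $S_i$ from the true mechanism $\pi$.

A choice of *shapes* $g$ assigns a density $g_I\in\mathcal H_n$ to each bin $I$. Let $N_I$ count the observed entries in $I$, and write $g_{ij}$ for the shape of the bin of entry $(i,j)$. Say that $g$ *fits* if $\|\sum b_{ij}-N_Ig_I\|_\infty\le1$ in every rescaled bin, where the sum is over its observed entries. Some $g$ always fits, by the definition of $\mathcal H_n$.

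Given $\omega$, extend $\mathbb A_h$ to $\mathbb A_{h,g}$ as follows. In each bin $I$, draw $N_I$ values from $g_I$ and arrange them in the order of the observed $Z_{ij}$. Call the result $Z'$, and put
$$W=\sum_{\rm obs}\Big\{\log\frac{b_{ij}}{g_{ij}}(Z_{ij}')-\log\frac{b_{ij}}{g_{ij}}(Z_{ij})\Big\}.$$

By (1), $\Pr(j\notin S_i\mid Z,\omega)=\sum_{s\not\ni j}\pi_s\{h(Z_i)\}$ does not involve column $j$. The columns are independent given $\omega$. Therefore *$O_j$ is independent of column $j$ given $\omega$*.

Whether $g$ fits in column $j$ depends only on $(\omega,O_j)$. We may thus apply Lemma 2 bin by bin, conditionally on $(\omega,O_j)$. Hölder's inequality over the $p$ columns then gives, for every link $h$,
$$\mathbb A_{h,g}(e^{2|W|};\ g\text{ fits}\mid\omega)\le C^m.\tag{13}$$

Write $z\sim z'$ if the observed entries have the same order in each column. The density of $(S,Z^{\rm obs},Z')$ given $\omega$, multiplied by $e^W$, is
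$$\prod_i\pi_{s_i}\{h(z_i)\}\ \prod_{\rm obs}b_{ij}(z_{ij}')\,g_{ij}(z_{ij})\ \prod_IN_I!\ \ 1\{z\sim z'\}.\tag{14}$$

**Step 2: A representation of the RL.** Let $|\mathcal D|$ be the probability of $\mathcal D$ under i.i.d. continuous entries. Put $L_n(B)=\mathbb M(B\cap\mathcal D)/|\mathcal D|$ and $L_n=\mathbb M(\mathcal D)/|\mathcal D|$, so that $\Pi_n(B)=L_n(B)/L_n$.

For univariate laws $\lambda=(\lambda_j)$, let $\Gamma_\lambda$ be the law of the observed data when $Y_i\sim\bigotimes_j\lambda_j$ and (1) holds. Suppose $\lambda_j$ is the image under $h_j$ of a density $\gamma_j$. For any data event $\mathcal E$,
$$\int_{\mathcal E}L_n(B)\,d\Gamma_\lambda=\mathbb M\sum_{s_1,\dots,s_n}\iint1_{\mathcal E\cap B}\prod_i\pi_{s_i}\{h(x_i)\}\prod_{\rm obs}b_{ij}(z_{ij}')\gamma_j(x_{ij})\prod_jN_j!\ 1\{x\sim z'\}\,dx\,dz'.\tag{15}$$
Here $\mathbb M$ averages over $\omega$, the data are $h(x)$, and $\tilde F$ is computed from $z'$. The same formula holds for $L_n$ with $B$ omitted.

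To verify (15), draw the $x_{ij}$ independently from $\gamma_j$ and condition on $h(x)$. By exchangeability within ties, the order of $x$ is uniform over the orders compatible with the data. Hence the conditional mean of $\prod_jN_j!\,1\{x\sim z'\}$ is $1\{z'\in\mathcal D\}/|\mathcal D|$.

**Step 3: A typical data event.** Let $\nu_j$ be the true law of $Y_{1j}$ given $j\in S_1$, with quantile function $\nu_j^{-1}$. Given $O_j$, the observed values in column $j$ are i.i.d. from $\nu_j$.

Let $I_1<\dots<I_{m_j}$ be the bins of column $j$. For shapes $g$ and thresholds $0<\tau_{j0}\le\dots\le\tau_{jm_j}<1$ that are multiples of $n^{-3}$, define
$$T_j(z)=\tau_{j0}+\sum_k(\tau_{jk}-\tau_{j,k-1})\int_{-\infty}^zg_{I_k},\qquad h_j^{\tau,g}=\nu_j^{-1}\circ T_j.$$
Each $\omega$ has at most $e^{Cm\ell^2}$ pairs $(\tau,g)$.

Let $\mathcal L$ be the set of links $h^{\tau,g}$ arising from tame systems of bins. Let $\mathcal G$ be the set of densities $\sum_k(n_k/N)g_{I_k}$ arising from one column of a tame system, where the $n_k$ are nonnegative integers with sum $N\in[1,n]$. Both sets are deterministic and have at most $e^{Ca_n\ell^2}$ members.

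Let $\mathcal E_n$ be the intersection of the following three data events. Each has true probability tending to one.

*(a) Spacings.* Given the data, draw independent $X_{ij}$ from the conditional law of a uniform variable given $\nu_j^{-1}(X_{ij})=Y_{ij}$. Let $\Xi$ be the event that, in each column, these values together with $0$ and $1$ are more than $n^{-3}$ apart. Require $\Pr(\Xi\mid\text{data})\ge1/2$. Given $O_j$, the $X_{ij}$ are i.i.d. uniform, so $\Pr(\Xi^c)=O(1/n)$ and Markov's inequality applies.

*(b) Reference measures.* For $\gamma\in\mathcal G$, let $r_{\gamma j}$ be the $\nu_j$-density of the absolutely continuous part of the image of $\gamma$ under $h_{n,j}$. Require the observed entries to avoid $\nu_j$-null sets carrying the singular parts. Require also that $\sum_\gamma\prod_{i\in O_j}r_{\gamma j}(Y_{ij})\le n|\mathcal G|$ for each $j$. This fails with probability at most $p/n$, by Markov's inequality. On this event,
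$$\sum_{\gamma\in\mathcal G^p}\Gamma_{\gamma^{h_n}}\le(n|\mathcal G|)^p\,\Gamma_\nu.\tag{16}$$

*(c) Tests.* For each $h\in\mathcal L$ and each center $Q$ of a ball in (C), choose a set $A$ attaining $\|Q^h-P_0\|_{TV}$. For all these sets, require
$$\Big|\frac1n\sum_i\frac{1\{S_i=[p],\ Y_i\in A\}}{\pi_{[p]}(Y_i)}-P_0(A)\Big|\le\frac{2\epsilon_n}\rho.$$
There are at most $e^{2n\epsilon_n^2}$ sets. By Hoeffding's inequality, each requirement fails with probability at most $2e^{-8n\epsilon_n^2}$.

**Step 4: Bounding the RL by auxiliary models.** Use (15) with $\gamma_j$ uniform on $(0,1)$ and $h_j=\nu_j^{-1}$. Given the data, $\Xi$ is independent of the order of $x$, because it is invariant under permutations within ties. By (a), inserting $1_\Xi$ therefore costs at most a factor of two on $\mathcal E_n$.

Suppose $\Xi$ holds, $x\sim z'$, and each $z_{ij}'$ lies in its bin. Then for some $\tau$, every observed entry in bin $I_k$ of column $j$ has $x_{ij}\in(\tau_{j,k-1},\tau_{jk})$. Sum over $\tau$ and over all fitting $g$, and substitute $x_{ij}=T_j(z_{ij})$ with $z_{ij}$ in its bin. The Jacobian for such an entry is $(\tau_{jk}-\tau_{j,k-1})g_{I_k}(z_{ij})$. The multinomial theorem gives
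$$N_j!\prod_k(\tau_{jk}-\tau_{j,k-1})^{N_{I_k}}\le\prod_kN_{I_k}!.$$
The transformed integrand is thus at most (14) with $h=h^{\tau,g}$. Consequently,
$$\int_{\mathcal E_n}L_n(B)\,d\Gamma_\nu\le2\,\mathbb M\sum_{\tau,g}\mathbb A_{h^{\tau,g},g}(e^W;\ g\text{ fits},\ \mathcal E_n\cap B\mid\omega).\tag{17}$$

We claim that (17) is negligible. By (12) and (13), non-tame $\omega$ contribute a negligible amount. For tame $\omega$ there are at most $e^{Ca_n\ell^2}$ choices of bins, $\tau$, and $g$. Fix one, and let $h=h^{\tau,g}$. By (13) and the Cauchy–Schwarz inequality, it suffices to show that
$$\mathbb A_{h,g}(\omega\text{ is tame with the chosen bins},\ g\text{ fits},\ \mathcal E_n\cap B)\tag{18}$$
is negligible, uniformly in the choice.

**Step 5: Concentration in an auxiliary model.** Under $\mathbb A_h$, the rows are i.i.d. given $\theta$, and the average in (c) has mean $Q_\theta^h(A)$. Suppose $\theta\in\Theta_n$ and $\|Q_\theta^h-P_0\|_{TV}>(3+2/\rho)\epsilon_n$. The set $A$ for a ball containing $Q_\theta$ satisfies $|Q_\theta^h(A)-P_0(A)|>(1+2/\rho)\epsilon_n$. Then (c) has conditional probability at most $2e^{-2\rho^2n\epsilon_n^2}$, which is negligible. In (18) we may therefore assume
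$$\|Q_\theta^h-P_0\|_{TV}\le C\epsilon_n.\tag{19}$$

For the margins, let $c_j(z)=n^{-1}\#\{i\in O_j:Z_{ij}\le z\}$, define $c_j'$ likewise from $Z'$, and put
$$\psi_j^o(z)=\mathbb A_h(Z_{1j}\le z,\ j\in S_1\mid\theta).$$
A counting function of this form, built from independent variables and having a continuous mean, is uniformly within $2\epsilon_n$ of its mean except with probability $Cne^{-2n\epsilon_n^2}$. This follows from Hoeffding's inequality at points where the mean increases by $1/n$, and monotonicity.

Apply this bound to $c_j$ given $\theta$, and to $c_j$ and $c_j'$ given $(\omega,O_j)$. The latter two means differ by at most $1/n$ when $g$ fits, since only the bin containing $z$ contributes to their difference. Outside a negligible event, both $c_j$ and $c_j'$ are thus within $C\epsilon_n$ of $\psi_j^o$.

For any $y$, let $z^*=\sup\{z:h_j(z)\le y\}$ and $\tilde z=\max\{Z_{ij}':i\in O_j,\ Y_{ij}\le y\}$. Since $Z'\sim Z$, we have $|c_j'(\tilde z)-c_j(z^*)|\le1/n$. Hence $|\psi_j^o(\tilde z)-\psi_j^o(z^*)|\le C\epsilon_n$. As $d\psi_j^o\ge\rho\,d\psi_j$, it follows that
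$$|\tilde F_j(y)-Q_\theta^h(y_j\le y)|=|\psi_j(\tilde z)-\psi_j(z^*)|\le C\epsilon_n.$$
The laws $\tilde P$ and $Q_\theta^h$ share a copula, and copulas are 1-Lipschitz in each argument. Together with (19), this rules out $B$ for large $M$. Thus (18), and hence (17), is negligible.

**Step 6: Returning to the true distribution.** Let $\mathcal E=\mathcal E_n\cap\{\Pi_n(B)>1/n\}$. By Steps 4 and 5, $\int_{\mathcal E}L_n\,d\Gamma_\nu$ is negligible.

Now take $h=h_n$. Some $g$ fits, so (13) and the Cauchy–Schwarz inequality give
$$\mathbb A_h(\mathcal E\mid\omega)\le C^m\sum_g\{\mathbb A_{h,g}(e^W;\mathcal E\mid\omega)\}^{1/2}.$$
For tame $\omega$ and given patterns, choose $\gamma_j=\sum_k(N_{I_k}/N_j)g_{I_k}\in\mathcal G$, or any member of $\mathcal G$ if $N_j=0$. A multinomial law with integer mean vector has its mode at that vector, and it has at most $(n+1)^{m_j}$ support points. Thus
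$$\prod_kN_{I_k}!\le(n+1)^{m_j}N_j!\prod_k(N_{I_k}/N_j)^{N_{I_k}}.$$
Therefore (14) is at most $(n+1)^m$ times the density in (15) for this $\gamma$, at $x=z$.

Sum over $\gamma$ and average over $\omega$. Jensen's inequality, (15), and (16) give
$$\mathbb A_{h_n}(\mathcal E)\le\mathbb M(\omega\text{ not tame})+e^{Ca_n\ell^2}\Big(\int_{\mathcal E}L_n\,d\Gamma_\nu\Big)^{1/2},$$
which is negligible.

Let $\bar{\mathbb P}$ be the data law under $\mathbb A_{h_n}$ with $\theta$ conditioned on the set in (B), and let $\mathbb P_0$ be the true data law. Then $\bar{\mathbb P}(\mathcal E)\le e^{a_n}\mathbb A_{h_n}(\mathcal E)\le e^{-a_n\ell^2}$. Both laws use the mechanism $\pi$, so convexity and data processing give $\mathrm{KL}(\mathbb P_0\|\bar{\mathbb P})\le a_n$. Applying data processing to $1_{\mathcal E}$ yields
$$\mathbb P_0(\mathcal E)\,a_n\ell^2\le a_n+\log2.$$
Thus $\mathbb P_0(\mathcal E)\to0$. Since $\mathbb P_0(\mathcal E_n)\to1$, the theorem follows. ∎

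### A.5 Proof of Corollary 3

After standardization we may take $R=1+C\max_j\sigma_j^{-1}$, so the gamma tails give (A).

Near the true parameter $\theta_0$, the prior density is bounded below and the gradient of the latent log density is $O(1+|z|^2)$. Hence $\mathrm{KL}(Q_{\theta_0}\|Q_\theta)\le C|\theta-\theta_0|$, and the KL ball of radius $1/n$ has prior mass at least $n^{-C}$. This gives (B) with $a_n=\ell^{16}$ and the true link.

For (C), take $\Theta_n=\{\max_j\sigma_j^{-2}\le n\}$, whose complement has mass at most $Ce^{-cn}$. On $\Theta_n$, the standardized component means and covariances are bounded by $Cn$, and the covariances are at least $I$. Total variation is Lipschitz in these parameters and the weights, so $n^C$ balls of radius $1/n$ suffice. ∎

### A.6 Proof of Theorem 3

Condition (A) holds with $R=1+\max_j\sigma_j^{-1}$. For (B) and (C) we adapt the kernel corrections and sieves of Kruijer et al. (2010) and Shen et al. (2013), and the moment matching of Ghosal and van der Vaart (2001).

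Put $\delta=n^{-1/(2\beta+p)}$. Choose $T=\ell^C\ge\ell$ so that $\int_{|z|_\infty>T/2}(1+|z|^2)f_0\le n^{-3}$.

**Approximation.** Let $\mathcal K$ be convolution with $N_p(0,\delta^2I)$. With $r=\lceil\beta\rceil$, define
$$g=\sum_{i=0}^r(I-\mathcal K)^if_0,\qquad\text{so that}\qquad f_0-\mathcal Kg=(I-\mathcal K)^{r+1}f_0.$$
The operator $(I-\mathcal K)^i$ is convolution with a fixed linear combination of the laws $N_p(0,l\delta^2I)$, $0\le l\le i$. Its moments of order below $2i$ vanish.

Let $|z|_\infty\le2T$. By (7), the function $v\mapsto f_0(z+v)/f_0(z)$ is $1+o(1)$ and has $C^\beta$ norm at most $\ell^C$ on $|v|\le\delta\ell^{C'}$, for any fixed $C'$. For large $C'$, the remaining $v$ contribute less than $f_0(z)/n$ to the convolutions, because $f_0$ is bounded and $f_0(z)\ge e^{-\ell^C}$. Taylor expansion therefore gives, uniformly on $[-2T,2T]^p$,
$$g=\{1+o(1)\}f_0,\qquad|\mathcal Kg-f_0|\le\ell^C\delta^\beta f_0.$$

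Let $G^*$ have density proportional to $g1_{[-2T,2T]^p}$. The normalizing constant is $1+O(1/n)$, since $\int g=1$ and $|g|$ has mass $O(1/n)$ outside the cube. On $[-T,T]^p$, truncation changes $\mathcal Kg$ by $O(e^{-cT^2/\delta^2})$, which is less than $f_0/n$. Outside that cube, $f_0$ and $\mathcal KG^*$ each have mass $O(1/n)$. Their squared Hellinger distance is thus at most $\ell^C\delta^{2\beta}$.

Split the support of $G^*$ into cubes of side $\delta$. By Carathéodory's theorem, its restriction to each cube can be replaced by at most $\ell^C$ atoms with the same moments up to degree $\lceil\ell\rceil$. The bound $\|(v\cdot\nabla)^k\phi\|_1\le|v|^k\sqrt{k!}$ and Taylor's theorem show that this changes $\mathcal KG^*$ by at most $1/n$ in $L_1$. Add an atom of weight $n^{-3}$ in each cube and renormalize. The result has $N\le\ell^C\delta^{-p}\le n$ atoms.

**Prior mass.** Use the link $h_n(z)=h_0(\delta z)$ on the standardized scale, and let $q_\theta$ be the density of $\delta Z$. The mixture just constructed equals $q_\theta$ when each $\sigma_j$ equals $\sigma^*=\delta/(3T)$ and $G$ is its mixing law scaled by $1/(3T)$.

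Require the first $N$ stick-breaking proportions, the first $N$ atoms, and the ratios $\sigma_j/\sigma^*$ to be within $n^{-6}$ of their targets. Since $p\ge2$, this event has prior probability at least
$$\exp\{-CN\ell-C(\sigma^*)^{-2}\}\ge\exp(-\ell^C\delta^{-p}).$$
On this event, $q_\theta$ is within $C/n$ of $\mathcal KG^*$ in $L_1$. Moreover, $q_\theta\ge n^{-4}$ on $[-T,T]^p$, and $q_\theta(z)\ge n^{-4}e^{-C|z|^2/\delta^2}$ elsewhere.

Now integrate the elementary inequality
$$f\log(f/q)-f+q\le C(\sqrt f-\sqrt q)^2\{1+\log_+(f/q)\}.$$
On the cube, $\log_+(f_0/q_\theta)\le C\ell$. Outside it, the logarithmic term contributes at most $C\int f_0\log_+(f_0/q_\theta)\le C/n$, by the choice of $T$. Hence $\mathrm{KL}(f_0\|q_\theta)\le\ell^C\delta^{2\beta}$. Since $n\delta^{2\beta}=\delta^{-p}$, condition (B) holds with $a_n=\ell^C\delta^{-p}$.

**Entropy.** Let $H=\lceil a_n\ell^3\rceil$. Let $\Theta_n$ require that $\max_j\sigma_j^{-2}\le n$ and that the weights after the first $H$ sum to at most $1/n$. Minus the logarithm of this remainder is $\mathrm{Gamma}(H,\alpha)$. Thus
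$$\Pi(\Theta_n^c)\le Ce^{-cn}+(\alpha\ell)^H/H!\le e^{-H}.$$
Rounding the first $H$ weights and standardized atoms covers $\Theta_n$ by $n^{CH}$ balls of radius $C/n$. Theorem 2 applies with $n\epsilon_n^2=Ca_n\ell^4$, which proves the first claim.

**The copula density.** Identify copulas with their laws, and let all norms be total variation. Suppose $\|Q_\theta^h-P_0\|\le\eta<1/4$. For $Z\sim Q_\theta$, set $V_j=F_{0j}\{h_j(Z_j)\}$. The true margins are continuous, so the law of $V$ is within $\eta$ of $\mathbb C_0$.

Let $\Psi_j$ be the CDF of $V_j$. Then $|\Psi_j(u)-u|\le\eta$. Also $\Psi_j(V_j)=\psi_j(Z_j)$ unless $V_j$ is an atom, which has probability at most $\eta$. Therefore
$$\|\mathbb C_\theta-\mathbb C_0^\Psi\|\le(p+1)\eta,$$
and for uniform $U$, the law of $\Psi_j(U)$ is within $2\eta$ of uniform.

To compare $\mathbb C_0^\Psi$ with $\mathbb C_0$, change one coordinate at a time. Let $K_u$ be the conditional law of the other coordinates under $\mathbb C_0$, given that coordinate $j$ equals $u$. Changing this coordinate costs at most
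$$2\eta+E\|K_U-K_{\Psi_j(U)}\|\le6\eta+2\eta L,$$
where $L$ is the length of the path $u\mapsto K_u$ over $[\eta,1-\eta]$. By the tail bound in (7), this interval corresponds to $|z_j|\le T'=C\log^C(1/\eta)$. Differentiating the conditional density gives
$$L\le2\int_{-T'}^{T'}E_{Q_0}\{|\partial_j\log f_0(Z)|\mid Z_j=z_j\}\,dz_j.$$
For $\beta\ge1$, the derivative has polynomial growth. On this interval the marginal density is at least $\exp(-CT'^C)$, so the tail bound makes every fixed conditional moment at most polynomial in $T'$. Thus $\|\mathbb C_\theta-\mathbb C_0\|\le C\eta\log^C(1/\eta)$. The second claim follows after increasing $K$.

**The lower bound.** Let $w\ne0$ be smooth and supported in $(0,1)$, with $\int w=0$. For signs $v_k$ and a small $c'>0$, consider
$$f_v(z)=\phi(z)+c'\delta^\beta\sum_{k\in\{0,\dots,\lfloor1/\delta\rfloor-1\}^p}v_k\prod_jw(z_j/\delta-k_j).$$
These densities satisfy (7) with common constants and have standard normal margins. Their $L_1$ distances therefore equal those of their copula densities. Changing one sign changes $f_v$ by order $\delta^{\beta+p}$ in $L_1$, and by $O(c'^2/n)$ in squared Hellinger distance. Assouad's lemma, applied to the order $\delta^{-p}$ disjoint perturbations, gives minimax risk at least a constant times $\delta^\beta$. ∎
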